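\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amssymb,esint,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Edata}{\mathbb{E}_{\operatorname{data}}}
\newcommand{\Epde}{\mathbb{E}_{\operatorname{pde}}}
\newcommand{\Em}{\mathbb{E}_m}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathbf{e}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\osc}{osc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Sharp error bounds for PDE-regularized learning from point values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how accurately the solution of $-\dv(\alpha\nabla u)=f$ on the
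$d$-dimensional unit cube, with zero boundary values, $|f|\le1$, and an unknown
scalar coefficient $\alpha\ge1$, can be learned in $L^2$ from exact values at
$m$ points that are fixed in advance. From $m$ local averages, PDE-regularized
learning achieves the error $O(m^{-1/d})$ however large $\alpha$ is. Point
values turn out to be weaker. Let $d\ge4$ and $\kappa\ge4$. For coefficients
with $\|\alpha\|_{L^p}\le\kappa$ and $\frac{d-1}2<p<\infty$, the optimal
worst-case order of convergence is $\frac1d(1-\frac{d-3}{2p-2})$. For smaller
$p$ there is no positive order. For $p=\infty$ the optimal error is
$\min\{1,\kappa^{(d-3)/4}m^{-1/d}\}$ up to constants depending only on $d$. The
power of $\kappa$ is replaced by $\sqrt{\log\kappa}$ for $d=3$ and by $1$ for
$d=2$. The upper bounds are attained by PDE-regularized learning. The lower
bounds hold for every method, even if it is told $f$ and is told $\alpha$ up to
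a factor two after the points have been fixed. They are obtained by attaching a
branching tree of thin conductors to the data points.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that a function $u$ on $\Omega=(0,1)^d$ has to be learned from $m$
measurements, and that it is known to solve
\begin{align}\label{eq:pde}
  -\dv(\alpha\nabla u)=f\quad\text{in }\Omega,\qquad
  u=0\quad\text{on }\partial\Omega
\end{align}
with $|f|\le1$ and an unknown measurable coefficient $\alpha\ge1$.
Measurements usually come as point values, whereas the energy space of
\eqref{eq:pde} only controls local averages. We ask how much is lost by using
the former in place of the latter. Three lines of work bear on this question.

\textbf{Regularized learning:}
Gr\"aser and Alathur Srinivasan~\cite{GA} fit averages over sets of diameter at
most $r$ and regularize with the energy of an inexact auxiliary PDE. They bound
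the $L^2$ error by $CR^2\Epde+C\Edata$, where $R$ is the spacing of the data,
$\Epde$ is the residual of the auxiliary PDE, and $\Edata$ is the error in the
averages. If point values are substituted for the averages, they obtain
$\Edata\le Cr^\lambda$ for $\lambda$-H\"older continuous $u$. For
$1\le\alpha\le\kappa$, however, $\lambda$ can be of order $\kappa^{-1/2}$
\cite{PS}. For matrix coefficients and $d\ge3$ it can even be exponentially
small~\cite{Gue}.

\textbf{Recovery from point values:}
For fixed $\kappa$, the H\"older estimate can be replaced by a first order
estimate. Owhadi, Zhang, and Berlyand prove such an estimate for $d\le3$ by
compactness, with an unspecified dependence on $\kappa$
\cite[Lemma~3.1]{OZB}. Recovery bounds that are uniform in $\kappa$ are known
for coefficients that are constant on the cells of a fixed
partition~\cite{CDDS}. Sharp lower bounds are known for Sobolev functions
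averaged over small sets~\cite{CH} and for sampling in classes of low
smoothness~\cite{Kol}. In those classes one may cut a function off near each
data point. For solutions of \eqref{eq:pde} the maximum principle forbids this.

\textbf{Local boundedness:}
Bella and Sch\"affner found the optimal power of $\kappa$ in the local
$L^\infty$ estimate for $d\ge4$, and up to an arbitrarily small loss for $d=3$
\cite{BS22}. They also proved local boundedness for $\alpha\in L^p$ with
$p>\frac{d-1}2$ \cite{BS21}. For $d\ge4$ this threshold is sharp by~\cite{FSS}.
See \cite{AAKT} for recent extensions. The examples in \cite{BS22,FSS} make one
solution large along one thin channel. They leave open whether this can happen
at $m$ prescribed points at once, and whether a learner could detect it from
the exact data and correct for it.

\textbf{Our contribution:}
Let $\kappa\ge4$ and define
\begin{align}\label{eq:omega}
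  \omega(\kappa)=\begin{cases}
    1& d=2,\\ \sqrt{\log\kappa}& d=3,\\ \kappa^{(d-3)/4}& d\ge4,
  \end{cases}
  \qquad\qquad
  \beta=1-\frac{d-3}{2p-2}.
\end{align}
Denote by $\Em$ the smallest worst-case $L^2$ error that any method can achieve
from exact values at $m$ points fixed in advance. For $d\ge4$,
$\frac{d-1}2<p<\infty$, and coefficients with $\|\alpha\|_{L^p}\le\kappa$ we
prove
\begin{align*}
  c_\sigma m^{-\sigma/d}\le\Em\le Cm^{-\beta/d}
  \qquad\text{for every }\sigma>\beta .
\end{align*}
Local averages give the error $Cm^{-1/d}$ on the same class, so point values
have a strictly smaller order of convergence. For $d\ge2$ and coefficients with
$\alpha\le\kappa$ we prove
\begin{align*}
  c\min\{1,\omega(\kappa)m^{-1/d}\}\le\Em\le C\min\{1,\omega(\kappa)m^{-1/d}\}
\end{align*}
with constants depending only on $d$. In both cases the upper bound is attained
by the method of~\cite{GA}. This determines how far the term $r^\lambda$ can be
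improved on these classes.

The upper bounds follow by the technique of \cite{BS21,BS22}. The main work is
in the lower bounds. For an arbitrary point set, which may be clustered at any
number of scales, we construct two solutions that have the same right hand side
and exactly the same data but are far apart in $L^2$. Their coefficients are
scalar and differ by a factor of at most two. The construction uses fibres of
high conductivity and small capacity, as in nonlocal homogenization~\cite{BB}.
These are arranged in a dyadic tree whose branches are sized by their load, as
in branched transport~\cite{BCM}.

Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:upper}
contains the upper bounds. The two solutions are constructed on a single cube
in Section~\ref{sec:cell}. The lower bounds are deduced in
Section~\ref{sec:lower}.

\section{Problem setting}\label{sec:setting}

\subsection{Coefficient classes and optimal error}

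Let $d\ge2$, $1\le p\le\infty$, $\kappa\ge4$, and
\begin{align*}
  \cA_p(\kappa)=\{\alpha\in L^\infty(\Omega)\mid
    \alpha\ge1,\ \|\alpha\|_{L^p(\Omega)}\le\kappa\}.
\end{align*}
The solution $u_{\alpha,f}\in H^1_0(\Omega)$ of \eqref{eq:pde} is continuous in
$\Omega$ by the De~Giorgi--Nash theorem \cite[Chapter~8]{GT}. For a class $\cA$
of coefficients we define
\begin{align*}
  \Em(\cA)=\inf_{X}\ \sup_{|f|\le1}\ \inf_{\Phi}\ \sup_{\alpha\in\cA}\
    \bigl\|u_{\alpha,f}-\Phi(u_{\alpha,f}|_X)\bigr\|_{L^2(\Omega)}.
\end{align*}
Here $X\subset\Omega$ has at most $m$ points, and $\Phi:\R^X\to L^2(\Omega)$ is
an arbitrary map, which may depend on $f$.

We write $\fint$ for averages and $B(x,t)$ for balls. If $O$ is a ball or a
cube of diameter $s$, $\alpha\ge1$ is bounded, and $z\in H^1_0(O)$ satisfies
$|\dv(\alpha\nabla z)|\le1$, then
\begin{align}\label{eq:stamp}
  \|z\|_{L^\infty(O)}\le Cs^2,\qquad \fint_O|\nabla z|^2\le Cs^2
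\end{align}
with $C=C(d)$. Indeed, Stampacchia's truncation argument~\cite{Sta} and the
energy estimate only use the lower bound on $\alpha$. If
$\dv(\alpha\nabla w)=0$, $v=(w-t)_+$ or $v=(t-w)_+$, and
$\varphi\in H^1\cap L^\infty$ has compact support, then testing with
$\varphi^2v$ gives Caccioppoli's identity
\begin{align}\label{eq:cacc}
  \int\alpha|\nabla(\varphi v)|^2=\int\alpha v^2|\nabla\varphi|^2 .
\end{align}

\subsection{The PDE-regularized learning problem}

Divide $\Omega$ into $m=n^d$ open cubes $B_i$ of side $1/n$. Given data
$b_1,\dots,b_m$, we consider the method of \cite{GA} with the Laplace equation
as auxiliary PDE,
\begin{align}\label{eq:method}
  \tilde u=\operatorname*{argmin}_{v\in H^1_0(\Omega)}\
  \sum_{i=1}^m|B_i|\Bigl|\fint_{B_i}v-b_i\Bigr|^2
  +\delta\|\nabla v\|_{L^2(\Omega)}^2,\qquad\delta=n^{-2}.
\end{align}
Its data error is given by $\Edata^2=\sum_i|B_i|\,|b_i-\fint_{B_i}u|^2$. The
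following variant of \cite[Theorem~1]{GA} does not need $\Epde$ to be finite.

\begin{lemma}\label{lem:method}
If $u=u_{\alpha,f}$ with $\alpha\ge1$ and $|f|\le1$, then
$\|\tilde u-u\|_{L^2(\Omega)}\le C(d)\,m^{-1/d}+\Edata$.
\end{lemma}

\begin{proof}
Let $v=\tilde u-u$. The Poincar\'e inequality on each $B_i$ gives the first
inequality in
\begin{align*}
  \|v\|_{L^2}^2\le\delta\|\nabla v\|_{L^2}^2
    +\sum_i|B_i|\Bigl|\fint_{B_i}v\Bigr|^2
  \le\delta\|\nabla u\|_{L^2}^2+\Edata^2 .
\end{align*}
For the second, test the variational equation of \eqref{eq:method} with $v$ and
use the Cauchy--Schwarz inequality. Now apply \eqref{eq:stamp}.
\end{proof}

In particular, exact averages give the error $Cm^{-1/d}$ without any upper
bound on $\alpha$.

\section{Error bounds for point data}\label{sec:upper}

\subsection{A local oscillation estimate}

The next lemma uses De~Giorgi's iteration with the optimized radial cut-off
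functions of Bella and Sch\"affner~\cite{BS21}. For $d\ge4$, case (a) is
contained in the proof of \cite[Lemma~3]{BS22}. We give the argument because
the precise constants are needed in all cases.

\begin{lemma}\label{lem:osc}
Let $\alpha\ge1$ be bounded and let $v\in H^1(B(0,2))$ satisfy
$\dv(\alpha\nabla v)=0$. Then
\begin{align*}
  \osc_{B(0,1)}v\le C\Lambda\|\nabla v\|_{L^2(B(0,2))}
\end{align*}
holds in each of the following cases:
\begin{itemize}
\item[(a)] $\alpha\le\kappa$, $\Lambda=\omega(\kappa)$, and $C=C(d)$,
\item[(b)] $d\ge4$, $\frac{d-1}2<p<\infty$,
  $\Lambda^2=(\fint_{B(0,2)}\alpha^p)^{(1-\beta)/\beta}$, and $C=C(d,p)$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $p=\infty$ and $\bar\alpha=\kappa$ in case (a), and
$\bar\alpha=(\fint\alpha^p)^{1/p}$ in case (b). Let $q=\frac{2(d-1)}{d-3}$ for
$d\ge4$ and $q=4+\log\kappa$ for $d\le3$. Let $p'$ be the conjugate exponent
and $\nu=q/(2p')>1$. On spheres with radius in $[1,2]$, the norm $S$ of the
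embedding $H^1\subset L^q$ is at most $C\sqrt q$ for $d=3$ and at most $C$
otherwise. We have
\begin{align}\label{eq:Lambda}
  \bar\alpha\Lambda^2(S/\Lambda)^{2\nu}\le C^\nu .
\end{align}
For $d\ge4$ this holds because $\Lambda^{2\nu-2}=\bar\alpha$. For $d\le3$ it
holds because $S\le C\Lambda$ and $\kappa\Lambda^2\le\kappa^2\le e^{4\nu}$.

For $t>0$ let $r_k=1+2^{-k}$, $v_k=(v-t+2^{-k}t)_+$, and
$I_k=\|v_k\|^2_{H^1(B(0,r_k))}$. By Chebyshev's inequality, the set $G$ of all
$r\in(r_{k+1},r_k)$ with
\begin{align*}
  \|v_k\|^2_{H^1(\partial B(0,r))}\le2^{k+3}I_k,\qquad
  \|\alpha\|_{L^p(\partial B(0,r))}\le C2^k\bar\alpha
\end{align*}
has measure at least $2^{-k-2}$. With $h=2^{-k-1}t$ we have
$v_{k+1}^{2p'}\le h^{2p'-q}v_k^q$. Hence H\"older's inequality gives
\begin{align*}
  \int_{\partial B(0,r)}\alpha v_{k+1}^2
  \le C2^k\bar\alpha h^2\bigl(2^{k+3}S^2I_k/h^2\bigr)^\nu\qquad\forall r\in G.
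\end{align*}
Now use \eqref{eq:cacc} with $\varphi(x)=|G\cap(|x|,\infty)|/|G|$, together with
the Friedrichs inequality, to obtain
$I_{k+1}\le C\bar\alpha t^2(32\cdot8^kS^2I_k/t^2)^\nu$. By \eqref{eq:Lambda},
the numbers $Y_k=\Lambda^2I_k/t^2$ satisfy $Y_{k+1}\le(C8^kY_k)^\nu$. Since
$\nu-1$ is bounded from below independently of $\kappa$, we get $Y_k\to0$
whenever $Y_0\le c$. Thus $v\le C\Lambda\|v\|_{H^1(B(0,2))}$ on $B(0,1)$. Apply
this to $\pm(v-\fint v)$ and use the Poincar\'e inequality.
\end{proof}

\subsection{Error analysis}

\begin{theorem}\label{thm:upper}
Let $u=u_{\alpha,f}$ with $|f|\le1$. Let $\tilde u$ solve \eqref{eq:method}
with $b_i=u(y_i)$ for arbitrary points $y_i\in B_i$.
\begin{itemize}
\item[(a)] If $\alpha\in\cA_\infty(\kappa)$, then
  $\Edata+\|\tilde u-u\|_{L^2(\Omega)}\le C(d)\min\{1,\omega(\kappa)m^{-1/d}\}$.
\item[(b)] If $d\ge4$, $\frac{d-1}2<p<\infty$, and $\alpha\in\cA_p(\kappa)$, then
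  \begin{align*}
    \Edata+\|\tilde u-u\|_{L^2(\Omega)}
    \le C(d,p)\,\kappa^{p(1-\beta)/2}m^{-\beta/d}.
  \end{align*}
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:method} it suffices to bound $\Edata$. Reflecting $u$ and $f$
oddly and $\alpha$ evenly across the faces of $\Omega$, we obtain a solution on
$\R^d$. The balls $\hat B_i=B(y_i,2\sqrt d/n)$ have bounded overlap, so the
numbers $g_i=1+\fint_{\hat B_i}|\nabla u|^2$ satisfy $\sum_i|B_i|g_i\le C$. On
$\hat B_i$ we split $u$ into a solution of the homogeneous equation and a
function in $H^1_0(\hat B_i)$. Lemma~\ref{lem:osc} and \eqref{eq:stamp}, which
also shows $|u|\le C$, then give
\begin{align*}
  \bigl(\osc_{B_i}u\bigr)^2\le C\min\{1,n^{-2}\Lambda_i^2g_i\}.
\end{align*}
In case (a) we have $\Lambda_i=\omega(\kappa)$ and we sum over $i$. In case (b)
let $a_i=\fint_{\hat B_i}\alpha^p$. Since $\min\{1,t\}\le t^\beta$, the right
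hand side is at most $Cn^{-2\beta}a_i^{1-\beta}g_i^\beta$. The assertion follows
from H\"older's inequality and $\sum_i|B_i|a_i\le C\kappa^p$.
\end{proof}

\section{Solutions with identical point data}\label{sec:cell}

The construction starts from the following observation. If $u$ solves the
equation with coefficient $\alpha$, then $u+\phi(u)$ solves it with coefficient
$\alpha/(1+\phi'(u))$, because the flux is unchanged. The two functions have
the same data if the support of $\phi$ contains none of the measured values.
We open such a gap in the values by a tree of conductors that holds all data
points in a cube at a high potential. To confine the change to this cube, we
surround it by a wall at low potential and feed the tree through a narrow hole.
The result will be a local change of the following kind.

\begin{definition}
Let $P$ be an open cube and $u_0\in C^1(P)$. A pair $(\alpha,u)$ is a
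\emph{modification} of $u_0$ in $P$ if $\alpha\in L^\infty(P)$,
$\alpha\ge\frac12$, $u-u_0\in H^1(P)\cap C(P)$,
$\dv(\alpha\nabla u)=\Delta u_0$ in $P$, and $(\alpha,u)=(1,u_0)$ outside a
compact subset of $P$.
\end{definition}

\subsection{Auxiliary results}

Cutting off a solution produces a flux that is only nearly parallel to the
gradient. We repair this by convex integration. The method is standard for
isotropic equations, see~\cite{AFS}. We prove the version needed here.

\begin{lemma}\label{lem:ci}
Let $O\subset\R^d$ be open and bounded. Let $v\in C^1(O)$ and
$F_0\in C(O;\R^d)$ satisfy $\nabla v\in L^2(O)$, $\nabla v\ne0$, and
$|F_0-\nabla v|\le\frac1{10}|\nabla v|$ in $O$. Then there are
$\varphi\in H^1_0(O)$ and a measurable $\alpha:O\to\{\frac12,2\}$ such that
$\alpha\nabla(v+\varphi)-F_0$, extended by zero, is divergence free in $\R^d$.
The extension of $\varphi$ by zero is continuous and can be taken arbitrarily
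small in $L^\infty$.
\end{lemma}

\begin{proof}
For $z=(E,F)\in\R^d\times\R^d$ put $S_1=F-\frac12E$, $S_2=2E-F$, and
$\mu(z)=\min\{|S_1|,|S_2|\}$. The open set
$\mathcal U=\{z\mid S_1\cdot S_2>\frac45|S_1||S_2|\}$ contains the values of
$z_0=(\nabla v,F_0)$. Let $\mathcal Z$ be the set of all maps
$z_0+(\nabla\varphi,H):O\to\mathcal U$ with $\varphi,H\in C_c^\infty(O)$ and
$\dv H=0$. On $\mathcal U$ we have $|E|^2+|F|^2\le\frac52E\cdot F$. Since
$\int\nabla\varphi\cdot H=0$, the integral $\int E\cdot F$ is an affine function
of $z\in\mathcal Z$. Hence $\mathcal Z$ is bounded in $L^2(O)$.

Let $\bar z\in\mathcal U$ and let $c_0\in(\frac45,1]$ be the cosine of the angle
between $S_1$ and $S_2$. Let $t\in[\frac14,\frac12)$ be the smaller root of
$4t^2-5c_0t+1=0$, and put
\begin{align*}
  \bar E=\tfrac23\Bigl(t\frac{S_1}{|S_1|}-\frac{S_2}{|S_2|}\Bigr),\qquad
  \bar F=\tfrac23\Bigl(2t\frac{S_1}{|S_1|}-\frac{S_2}{2|S_2|}\Bigr).
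\end{align*}
Then $\bar E\cdot\bar F=0$ and $|\bar E|\ge\frac13$, so $\bar F=N\bar E$ for a
skew-symmetric matrix $N$. Adding $s(\bar E,\bar F)$ to $\bar z$ adds
$stS_1/|S_1|$ to $S_1$ and $-sS_2/|S_2|$ to $S_2$. For
$|s|\le\frac12\mu(\bar z)$ this preserves both directions, so we stay in
$\mathcal U$.

Given $z\in\mathcal Z$, take finitely many small disjoint cubes, compactly
contained in $O$, that carry half of $\int\mu(z)^2$. On each of them let
$\bar z$ be the value of $z$ at the center, and add
$(\nabla\varphi_n,N\nabla\varphi_n)$ with
$\varphi_n=\frac{\mu(\bar z)}{2n}\eta\sin(n\bar E\cdot x)$. Here
$0\le\eta\le1$ is a smooth cut-off function equal to one on half of the cube.
If the cubes are small and $n$ is large, the result belongs to $\mathcal Z$ by
uniform continuity. The increment has squared norm at least $c\int\mu(z)^2$
and tends to zero weakly as $n\to\infty$.

By iteration we get $z_{k+1}=z_k+y_k\in\mathcal Z$ with
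$\|y_k\|^2_{L^2}\ge c\int\mu(z_k)^2$ and $|(y_k,y_i)_{L^2}|\le4^{-k}$ for $i<k$.
We can also make the $L^\infty$ norms of the scalar potentials summable, with
arbitrarily small sum. Since $(z_k)$ is bounded, $\sum_k\|y_k\|_{L^2}^2$ is
finite, and $z_k$ converges in $L^2$ to some $z$ with $\mu(z)=0$. This means
that $F=\frac12E$ or $F=2E$ almost everywhere.
\end{proof}

We also need a classical growth lemma.

\begin{lemma}\label{lem:growth}
For every $\theta>0$ there is $\theta_1=\theta_1(d,\theta)\in(0,1)$ with the
following property. Let $0\le v\le1$ be continuous and subharmonic in $B(x,s)$.
Let $E$ satisfy $|E\cap B(x,t)|\ge2^{-d}|B(x,t)|$ for $t\le s/3$. If
$|E\cap\{v>0\}|\le\theta_1s^d$, then $v(x)\le\theta$.
\end{lemma}

\begin{proof}
Fix $n$ with $(1-2^{-2d-1})^n\le\theta$. If $\theta_1$ is small, $v$ vanishes on
a fraction $2^{-d-1}$ of $B(x,t)$ for $t=3^{-i}s$, $1\le i\le n$. The mean value
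inequality on the balls $B(y,2t)$ with $y\in B(x,t)$ then gives
$\sup_{B(x,t)}v\le(1-2^{-2d-1})\sup_{B(x,3t)}v$.
\end{proof}

Finally we record two Poincar\'e inequalities for $d\ge3$. A \emph{tube} of
radius $r$ is the $r$-neighborhood of a segment. Let $T$ be such a tube, of
length at most $Cs$ with $r\le s$. Let $B,B'$ be balls around its end points
with radii in $[r/C,r]$. Chaining $O(s/r)$ overlapping balls gives
\begin{align}\label{eq:tube}
  \fint_B\fint_{B'}|g(x)-g(y)|^2\,dy\,dx\le Csr^{1-d}\int_T|\nabla g|^2 .
\end{align}
If $T$ is a cube or a ball and $B\subset T$ is a ball of radius $r$, the
Sobolev--Poincar\'e and H\"older inequalities give
\begin{align}\label{eq:cube}
  \fint_B\fint_T|g(x)-g(y)|^2\,dy\,dx\le Cr^{2-d}\int_T|\nabla g|^2 .
\end{align}

\subsection{A tree of small capacity}\label{subsec:tree}

For the rest of this section fix $d\ge3$ and $\eps\in(0,1]$, with $\eps=1$ if
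$d=3$. Values $\eps<1$ are only needed for the $L^p$ classes. We will choose,
in this order, a small $\theta$, a large $K$, a large $a$, a small $\gamma$, and
a lower bound for $\kappa$. Generic constants $c,C$ may depend on
$d,\eps,\theta,K,a$, but not on $\kappa$ or on the data points. The constants
that enter the choice of a parameter depend only on the earlier parameters.
Let $\omega=\omega(\kappa)$ and
\begin{align*}
  \tau=\kappa^{-d^2},\qquad J=\lceil\log_2(\omega^d/\tau)\rceil,\qquad
  \rho=1/J,\qquad M=\theta^{-1/2}.
\end{align*}
Thus $J$ is of order $\log\kappa$. Write $x=(x_1,x')$,
$D_t=(-\frac12-t,\frac12+t)^d$, and $D=D_0$. We define the \emph{wall} $W$, its
inner surface $\Gamma$, and the \emph{lid} $Z$ by
\begin{gather*}
  W=D_a\setminus\bigl(\overline{D_\tau}\cup\{x_1\ge0,\ |x'|\le\rho\}\bigr),
  \qquad \Gamma=\partial D_\tau\cap\overline W,\\
  Z=\{x_1=\tfrac12,\ |x'|\le\rho+3M\tau\}.
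\end{gather*}
The lid is a disc in $\partial D$ that faces the hole in the wall and is
slightly larger than it. Let $X\subset D$ be a set of at most $\omega^d$ points.

We use the closed dyadic subcubes $Q$ of $Q_0=\overline D$. A cube of level $j$
has side $s_Q=2^{-j}$ and center $x_Q$. We call $Q$ \emph{admissible} if
$\dist(Q,W)\ge s_Q$. This holds for $s_Q\le\tau$ and is inherited by subcubes.
Consider the following two families.
\begin{itemize}
\item $\mathcal L_1$ is a cover of $X$ by cubes of level at most $J$ that
  minimizes $\sum s_Q^{d-2}$. It has at most $\omega^d$ members. Comparison with
  a cover of level $J$ shows that their sides are at most
  $\omega^d2^{-J}\le\tau$.
\item $\mathcal L_2$ consists of the maximal admissible cubes that meet
  $Z\cup\{0\}$. It covers $Z$ and $[0,\frac14]^d$.
\end{itemize}
The maximal members of $\mathcal L_1\cup\mathcal L_2$ are the \emph{leaves}.
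They are admissible and include all of $\mathcal L_2$. The tree $\cT$ consists
of all dyadic cubes that contain a leaf, and its levels are at most $J$. Cubes
that contain a member of $\mathcal L_2$ are called \emph{frame cubes}. Every
other cube in $\cT$ meets $X$. For $Q\in\cT$ we have
\begin{align}\label{eq:pack}
  \sum_{Q'\in\mathcal L_1,\ Q'\subset Q}s_{Q'}^{d-2}\le s_Q^{d-2},\qquad
  \sum_{Q'\subset Q\text{ frame}}s_{Q'}^{d-2}
  \le Cs_Q^{d-2}+CJ\min\{\rho,s_Q\}^{d-2}.
\end{align}
The first bound follows from minimality. For the second, consider a frame cube
of side $s<1$. Its parent is not admissible, so $s>\tau/2$ and all its points
lie within $Cs$ of $W$. Unless the cube contains $0$, it meets $Z$, and
therefore lies within $Cs$ of the $(d-2)$-dimensional sphere
$\{x_1=\frac12,|x'|=\rho\}$. So $Q$ contains at most
$C(1+\min\{\rho,s_Q\}/s)^{d-2}$ frame cubes of side $s$, and we sum over the
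levels.

Each $Q\in\cT$ is assigned a permitted drop $h_Q$ of the potential and a
conductivity $\kappa_Q$. Let $j$ be its level, and let $i_Q\le j$ be the number
of generations between $Q$ and the smallest frame cube containing it. We put
\begin{align*}
  h_Q=h_j=\frac{\theta}{4(1+|j-\log_2\omega|)^2},\qquad
  \kappa_Q=\begin{cases}\kappa&d=3,\\
    \min\{\kappa,\ \kappa^\eps2^{4i_Q/(d-3)}\}&d\ge4.\end{cases}
\end{align*}
Note that $\sum_jh_j\le\theta$ and $h_Q\ge cJ^{-2}$. Given radii $r_Q$, we
measure the capacity of the conductor to be placed in $Q$, and that of its
whole subtree, by
\begin{align*}
  e_Q=\begin{cases}
    s_Q^{d-2}&\text{if $Q$ is a leaf},\\
    s_Q/\log\kappa&\text{otherwise, if }d=3,\\
    s_Qr_Q^{d-3}&\text{otherwise, if }d\ge4,
  \end{cases}
  \qquad\quad E_Q=\sum_{Q'\in\cT,\ Q'\subset Q}e_{Q'} .
\end{align*}
The next lemma says that the total capacity can be kept bounded while every
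branch is thick enough to supply its subtree. This is where the value of
$\omega$ is determined.

\begin{lemma}\label{lem:radii}
For large $\kappa$ there are radii $r_Q$, $Q\in\cT$, such that
\begin{itemize}
\item[(i)] $\kappa^{-C}\le r_Q\le\kappa^{-\eps/d}s_Q$, and the radii of a cube
  and of its parent differ by a factor that is bounded in terms of $d$,
\item[(ii)] $\kappa_Qh_Q^2r_Q^{d-1}\ge Ks_QE_Q$,
\item[(iii)] $E_Q\le J^Cs_Q^{d-2}$ and $E_{Q_0}\le C$, with $C$ independent of $a$,
\item[(iv)] $\sum_{Q\in\cT}\kappa_Qr_Q^{d-1}/s_Q\le J^C$ if $d\ge4$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $b_Q=e_Q$ if $Q$ is a leaf or $d=3$, and
$b_Q=s_Q^{d-2}(K/(\kappa_Qh_Q^3))^{(d-3)/2}$ otherwise. We first show that the
sums $\mu_Q=\sum_{Q'\subset Q}b_{Q'}$, taken over $\cT$, satisfy
\begin{align}\label{eq:mu}
  \mu_Q\le J^Cs_Q^{d-2},\qquad\mu_{Q_0}\le C.
\end{align}
For large $\kappa$ we have $b_{Q'}\le s_{Q'}^{d-2}$. Hence the leaves and the
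frame cubes are covered by \eqref{eq:pack} and $J\rho^{d-2}\le1$. The remaining
cubes meet $X$ and satisfy
\begin{align}\label{eq:b}
  b_{Q'}\le(K/h_{Q'}^3)^{(d-3)/2}\,s_{Q'}^{d-2}
    \bigl(\omega^{-2}+\kappa^{-\eps/2}4^{-i_{Q'}}\bigr).
\end{align}
At most $2^d\min\{2^{id},\omega^d\}$ of them lie $i$ generations below $Q$. The
sum of $s_{Q'}^{d-2}\omega^{-2}$ over these is at most
$Cs_Q^{d-2}2^{-|i-\log_2\omega|}$. If $Q$ has level $j$, the first term in
\eqref{eq:b} thus contributes at most
\begin{align*}
  Cs_Q^{d-2}\sum_{i=0}^{J-j}2^{-|i-\log_2\omega|}
    \bigl(1+|i+j-\log_2\omega|\bigr)^{3(d-3)} .
\end{align*}
This is at most $J^Cs_Q^{d-2}$, and at most $C$ for $j=0$. For the second term,
group the cubes $Q'$ by the smallest cube $Q''\supset Q'$ that is a frame cube
or equals $Q$. In each group, one generation contributes at most
$s_{Q''}^{d-2}$ to $\sum s_{Q'}^{d-2}4^{-i_{Q'}}$. By \eqref{eq:pack} the second
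term contributes at most $\kappa^{-\eps/2}J^Cs_Q^{d-2}$. This proves
\eqref{eq:mu}.

For $d=3$ we have $E_Q=\mu_Q$, and $r_Q=\kappa^{-1/3}s_Q$ has the required
properties. For $d\ge4$ let $\hat Q$ denote the parent of $Q$ and define
\begin{align*}
  \lambda_{Q_0}=2\mu_{Q_0},\qquad
  \lambda_Q=2\mu_Q+2^{-d-1}\lambda_{\hat Q},\qquad
  r_Q^{d-1}=\frac{Ks_Q\lambda_Q}{\kappa_Qh_Q^2}.
\end{align*}
Then $2^{-d-1}\le\lambda_Q/\lambda_{\hat Q}\le2$, and by induction
$2^{-J(d-2)}\le\lambda_Q\le J^Cs_Q^{d-2}$. This gives (i).

Fix $Q$ of level $j$, and let $\Sigma_k$ be the sum of $\lambda_{Q'}$ over its
descendants of level $k$. From $\Sigma_j=\lambda_Q$ and
$\Sigma_{k+1}\le2\mu_Q+\frac12\Sigma_k$ we get $\Sigma_k\le2\lambda_Q$. For
$Q=Q_0$ this gives (iv). Now let $Q'$ be a cube that is not a leaf. If
$(r_{Q'}/s_{Q'})^2\le K/(\kappa_{Q'}h_{Q'}^3)$, then $e_{Q'}\le b_{Q'}$.
Otherwise the definition of $r_{Q'}$ gives $e_{Q'}\le h_{Q'}\lambda_{Q'}$.
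Therefore
\begin{align*}
  E_Q\le\mu_Q+\sum_{k\ge j}h_k\Sigma_k
  \le(\tfrac12+2\theta)\lambda_Q\le\lambda_Q ,
\end{align*}
which implies (ii) and (iii).
\end{proof}

If $Q\in\cT$ is not a leaf, its conductor $T_Q$ is the union of the tubes of
radius $r_Q$ from $x_Q$ to the centers of its children in $\cT$. If $Q$ is a
leaf, $T_Q$ is the concentric cube of side $(1-\frac{\theta_1}{2d})s_Q$, with
$\theta_1$ from Lemma~\ref{lem:growth}.

For a tube of radius $r$ we use a cut-off function of the distance $t$ to the
segment that equals one for $t\le r$. For $d\ge4$ it is affine in $t$ until it
vanishes at $t=2r$. For $d=3$ it is affine in $\log t$ until it vanishes at
$t=\kappa^{1/6}r$. In both cases its gradient is bounded by $C/(r+t)$. For a
leaf we use a cut-off function with gradient at most $C/s_Q$. Taking maxima
over the subtree of $Q$, we obtain a Lipschitz function $0\le\zeta_Q\le1$,
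supported in the interior of $Q$, with
\begin{align}\label{eq:zeta}
  \zeta_Q=1\text{ on }T_{Q'}\text{ for all }Q'\subset Q,\qquad
  \int|\nabla\zeta_Q|^2\le C(d,\theta)E_Q .
\end{align}

\subsection{The potential on the conductors}\label{subsec:potential}

Let $A=a^d$, $\e=(1,0,\dots,0)$, and $\ell(x)=\theta+(1-2\theta)x_1/A$. Let $U$
be the ball with center $A\e/2$ and $\ell(U)=(0,1)$. The segment $[0,A\e]$ has
distance at least $\theta A$ from $\partial U$. The \emph{feed} $T_*$ is the
union of $B(A\e,a)$ and the tube of radius $r_{Q_0}$ around this segment. Let
$\zeta$ be the maximum of $\zeta_{Q_0}$ and the cut-off function of this tube.
The Dirichlet integral of the latter tends to zero as $\kappa\to\infty$. Hence,
for large $\kappa$,
\begin{align}\label{eq:zetaglobal}
  \zeta=0\text{ on }W,\qquad|\operatorname{supp}\zeta|\le2,\qquad
  \int|\nabla\zeta|^2\le C\quad\text{with $C$ independent of }a .
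\end{align}

The conductors may overlap. To decouple them, we let each one act only in a
range of potentials. Put $t_0=1-4\theta$ and $t_{j+1}=t_j-h_j\ge1-5\theta$. Each
conductor $T$ has a conductivity $\kappa_T$ and a continuous switch
$\pi_T:\R\to[0,1]$ as follows.
\begin{center}
\begin{tabular}{l|c|c|c}
  $T$ & $\kappa_T$ & $\pi_T(t)=1$ for & $\pi_T(t)=0$ for\\\hline
  $W$ & $\kappa^\eps$ & $t\le3\theta$ & $t\ge4\theta$\\
  $T_*$ & $\kappa^\eps$ & $t\ge1-3\theta$ & $t\le t_0$\\
  $T_Q$, level $j$ & $\kappa_Q$ & $t\ge t_j-h_j/2$ & $t\le t_{j+1}$
\end{tabular}
\end{center}
Schauder's fixed point theorem in $L^2(U)$ yields $w\in\ell+H^1_0(U)$ with
\begin{align}\label{eq:w}
  \dv(\alpha\nabla w)=0,\qquad
  \alpha(x)=\max\bigl(\{1\}\cup\{\kappa_T\pi_T(w(x))\mid T\ni x\}\bigr).
\end{align}
From now on $\alpha$ is this fixed function. We have $1\le\alpha\le\kappa$, and
$\alpha=1$ wherever $4\theta\le w\le1-5\theta$. The function $w$ is continuous
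and satisfies $0\le w\le1$.

\begin{lemma}\label{lem:potential}
For sufficiently large $K$, $a$, and $\kappa$ we have
\begin{itemize}
\item[(i)] $\int_U|\nabla(w-\ell)|^2\le C$ with $C$ independent of $a$,
\item[(ii)] $w\ge1-6\theta$ on all leaves, and hence on $X\cup Z\cup[0,\frac14]^d$,
\item[(iii)] $w\le5\theta$ on $\Gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Change $\ell$ within distance $Ca$ of $0$ and of $A\e$ to obtain a function
$0\le v_0\le1$ with $|\nabla v_0|\le C/A$ that equals $\theta$ on $D_a$ and
$1-\theta$ on $B(A\e,a)$. The function $v=(1-\zeta)v_0+(1-\theta)\zeta$ is
constant on each conductor. Since $w$ minimizes the energy,
\begin{align}\label{eq:energy}
  \int_U|\nabla w|^2\le\int_U\alpha|\nabla w|^2
  \le\int_U\alpha|\nabla v|^2=\int_U|\nabla v|^2 .
\end{align}
Subtracting $\int_U|\nabla\ell|^2$ and using \eqref{eq:zetaglobal}, we find
$\int|\nabla(w-\ell)|^2\le\int|\nabla(v-\ell)|^2\le C$. By the Sobolev
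inequality, the measure of $\{|w-\ell|>\theta/2\}$ is bounded independently of
$a$. For large $a$ it follows that
\begin{align}\label{eq:anchor}
  w\le2\theta\text{ on half of }W,\qquad
  w\ge1-2\theta\text{ on half of }B(A\e,a).
\end{align}

(ii) Let $B_Q$ be the ball around $x_Q$ whose radius is the smaller of the
radii assigned to $Q$ and to its parent, with $B_{Q_0}=B(0,r_{Q_0})$. We show by
induction on the level $j$ of $Q\in\cT$ that
\begin{align}\label{eq:ind}
  w\ge t_j\text{ on half of }B_Q .
\end{align}
For the root let $g=\min\{1,(1-2\theta-w)_+/\theta\}$. The feed is fully
switched on where $0<g<1$, so \eqref{eq:energy} gives
$\int_{T_*}|\nabla g|^2\le C\kappa^{-\eps}$. By \eqref{eq:anchor},
\eqref{eq:cube}, and \eqref{eq:tube},
\begin{align*}
  \fint_{B_{Q_0}}g^2\le C\kappa^{-\eps}r_{Q_0}^{1-d}\le Ch_0^2 .
\end{align*}
The last step uses Lemma~\ref{lem:radii}(ii) and $E_{Q_0}\ge4^{2-d}$. Since
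$h_0\to0$ as $\kappa\to\infty$, we have $g<1$ on half of $B_{Q_0}$. This gives
\eqref{eq:ind} for the root.

Assume \eqref{eq:ind} for $Q$. On $\{w<t_j\}$ the feed and the conductors of all
proper ancestors of $Q$ are switched off. The other conductors that meet $Q$
belong to its subtree, and $\zeta_Q=1$ on them. Thus $\alpha=1$ almost
everywhere on $\{w<t_j,\ \nabla\zeta_Q\ne0\}$. Let
$g=\min\{1,2(t_j-w)_+/h_j\}$, so that $\alpha\ge\kappa_Q$ on
$T_Q\cap\{0<g<1\}$. Then \eqref{eq:cacc} and \eqref{eq:zeta} give
\begin{align*}
  \tfrac14\kappa_Qh_j^2\int_{T_Q}|\nabla g|^2
  \le\int\alpha\bigl|\nabla\bigl(\zeta_Q(t_j-w)_+\bigr)\bigr|^2
  \le\int|\nabla\zeta_Q|^2\le CE_Q .
\end{align*}
By Lemma~\ref{lem:radii}(ii) we obtain
$s_Qr_Q^{1-d}\int_{T_Q}|\nabla g|^2\le C/K$ with $C=C(d,\theta)$. Moreover, $g$
vanishes on half of $B_Q$.

If $Q'\in\cT$ is a child of $Q$, then \eqref{eq:tube} shows
$\fint_{B_{Q'}}g^2\le C/K$. As $g<1$ implies $w>t_{j+1}$, this proves
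\eqref{eq:ind} for $Q'$ if $K$ is large. If $Q$ is a leaf, then \eqref{eq:cube}
shows $\fint_{T_Q}g^2\le C/K$. For large $K$ we get
$|Q\cap\{w<1-5\theta\}|\le\theta_1s_Q^d$. Away from $W$, the function
$(1-5\theta-w)_+$ is harmonic where it is positive, and hence subharmonic. Since
$Q$ is admissible, Lemma~\ref{lem:growth} applies at every $x\in Q$ and gives
(ii).

(iii) We first prove
\begin{align}\label{eq:hardy}
  \int g^2|\nabla\zeta|^2\le J^C\int|\nabla g|^2\qquad\forall g\in H^1_0(U).
\end{align}
A ball $B$ of radius $t\le1$ meets at most $CJ$ cubes of $\cT$ with side at
least $t$. By the pointwise gradient bounds, the cut-off function of each of
their conductors contributes at most $CJt^{d-2}$ to $\int_B|\nabla\zeta|^2$. So
does that of the feed. The smaller cubes that meet $B$ are contained in at most
$C$ cubes of $\cT$ with side comparable to $t$. By Lemma~\ref{lem:radii}(iii) we
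conclude that $\int_B|\nabla\zeta|^2\le J^Ct^{d-2}$. In addition
$|\nabla\zeta|\le\kappa^C$ and $\int|\nabla\zeta|^2\le C$. Summing over dyadic
annuli, we see that the Newton potential $I>0$ of $|\nabla\zeta|^2$ is at most
$J^C$. Testing $-\Delta I=|\nabla\zeta|^2$ with $g^2/I$ gives
$\int g^2|\nabla\zeta|^2/I\le\int|\nabla g|^2$, and \eqref{eq:hardy} follows.

The wall is the image of the fixed Lipschitz domain with $\tau=0$ and
$\rho=\frac14$ under a map of $\R^d$ with bi-Lipschitz constant $CJ$. To see
this, rescale $|x'|$ in $\{|x'|<\frac13\}$ and stretch each coordinate slightly
outside $[-\frac13,\frac13]$. Hence the Poincar\'e constant of $W$ and the norm
of an extension operator $H^1(W)\to H^1_0(D_{2a})$ are at most $J^C$.

Fix an integer $k$ with $(k-2)\eps/2\ge d^3+1$. For $0\le i<k$ let
\begin{align*}
  \sigma_i=2\theta+i\theta/k,\qquad
  g_i=\min\{1,k(w-\sigma_i)_+/\theta\},\qquad Y_i=\int_W|\nabla g_i|^2 .
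\end{align*}
By \eqref{eq:anchor} we have $\|g_i\|^2_{H^1(W)}\le J^CY_i$. Let $\bar g_i$ be
the extension of $g_i|_W$, truncated to $[0,1]$, and let
$\varphi=(1-\zeta)\bar g_i$. Then $\varphi=1$ on $W\cap\{w>\sigma_{i+1}\}$, and
$\varphi=0$ on all other conductors. For $i\le k-2$, \eqref{eq:cacc} and
\eqref{eq:hardy} therefore give
\begin{align*}
  \kappa^\eps(\theta/k)^2Y_{i+1}
  \le\int\alpha\bigl|\nabla\bigl(\varphi(w-\sigma_{i+1})_+\bigr)\bigr|^2
  \le\int|\nabla\varphi|^2\le J^CY_i .
\end{align*}
For large $\kappa$ this means $Y_{i+1}\le\kappa^{-\eps/2}Y_i$. Since $Y_0\le C$,
\begin{align*}
  |W\cap\{w\ge3\theta\}|\le J^CY_{k-1}\le\kappa^{-(k-2)\eps/2}\le\tau^d/\kappa .
\end{align*}
For $x\in\Gamma$ the only conductor that meets $B(x,\tau)$ is $W$. So
$(w-4\theta)_+$ is subharmonic in this ball, and Lemma~\ref{lem:growth} with
$E=W$ gives (iii).
\end{proof}

\begin{lemma}\label{lem:Lp}
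If $d\ge4$ and $\frac{d-1}2<p<\infty$, then
$\int_U\alpha^p\le C\kappa^{p-(d-1)/2+\eps p}$.
\end{lemma}

\begin{proof}
The set $\{\alpha\le\kappa^\eps\}$ contributes at most $C\kappa^{\eps p}$. This
accounts for the wall, the feed, and the leaves in $\mathcal L_2$. The other
leaves contribute at most $\kappa^p\omega^d\tau^d\le\kappa^{p-d}$. For the
remaining cubes we have $|T_Q|\le Cs_Qr_Q^{d-1}$ and
$\kappa_Q^{(d-3)/2}s_Q^2\le\kappa^{\eps(d-3)/2}$. By Lemma~\ref{lem:radii}(iv)
they contribute at most
\begin{align*}
  J^C\max_Q\kappa_Q^{p-1}s_Q^2\le J^C\kappa^{p-(d-1)/2+\eps(d-3)/2}.
\end{align*}
The factor $J^C$ is absorbed because $\frac{d-3}2<p-1$.
\end{proof}

\subsection{Two indistinguishable modifications}

\begin{proposition}\label{prop:cell}
Let $d\ge3$ and $\eps\in(0,1]$, with $\eps=1$ if $d=3$. There are
$\gamma\in(0,\frac12]$, $c>0$, and $\kappa_0\ge4$, depending only on $d$ and
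$\eps$, with the following property. Let $\kappa\ge\kappa_0$, let $P$ be an open
cube of side $L$, and let $X\subset P$ have at most $\omega(\kappa)^d$ points.
Let $u_0\in C^1(P)$ and $\xi\in\R^d\setminus\{0\}$ satisfy
\begin{align}\label{eq:flat}
  |\nabla u_0-\xi|+L|\Delta u_0|\le\gamma|\xi|\qquad\text{in }P .
\end{align}
Then there are modifications $(\alpha_1,u_1)$ and $(\alpha_2,u_2)$ of $u_0$ in
$P$ with $\alpha_i\le\kappa$ and
\begin{align}\label{eq:pair}
  \tfrac12\le\alpha_2/\alpha_1\le2,\qquad u_1=u_2\text{ on }X,\qquad
  \fint_P|u_1-u_2|^2\ge c|\xi|^2L^2 .
\end{align}
If $d\ge4$ and $\frac{d-1}2<p<\infty$, then also
$\fint_P\alpha_i^p\le C(d,\eps,p)\,\kappa^{p-(d-1)/2+\eps p}$.
\end{proposition}

\begin{proof}
\emph{Normalization.}
After a similarity transformation we may assume that $P$ has side $4A$ and
center $A\e/2$, and that $\xi$ points in the direction $\e$. Now shift the
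origin by $t(1,\dots,1)$ with $t\in[0,1]$. A given point lies in the shell
$\overline{D_\tau}\setminus D$ only for a set of $t$ of measure at most
$2d\tau$. Since $2d\tau\omega^d<1$, we can arrange that the shell contains no
point of $X$. We still have $\overline U\subset P$. Multiplying $u_0$ by a
constant and adding a constant, we may assume that $\xi=\nabla\ell$, and that
$|u_0-\ell|\le\gamma$ and $|\Delta u_0|\le\gamma$ in $U$.

Let $\alpha$ and $w$ be given by \eqref{eq:w} for the set $X\cap D$. Let
$u\in u_0+H^1_0(U)$ solve the linear equation $\dv(\alpha\nabla u)=\Delta u_0$.
The maximum principle and \eqref{eq:stamp} give $|u-w|\le CA^2\gamma$, which is
at most $\theta$ for small $\gamma$. On the open set
$G=\{\frac15<u<\frac45\}$ we then have $\alpha=1$ and $u\in C^1$. By
Lemma~\ref{lem:potential}, $G$ does not meet $(X\cap D)\cup Z\cup\Gamma$.

\emph{The first modification.}
Let $O_1=\{x\in U\mid\theta A/4<\dist(x,\partial U)<\theta A/2\}$. The functions
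$z=u-u_0$ and $w-\ell$ are harmonic within distance $3\theta A/4$ of
$\partial U$. Lemma~\ref{lem:potential}(i), the Sobolev inequality, and interior
estimates for harmonic functions give
\begin{align}\label{eq:collar}
  |z|+A|\nabla z|\le C(A^{1-d/2}+A^2\gamma)\qquad\text{in }O_1
\end{align}
with $C$ independent of $a$. Let $\eta\in C_c^\infty(U)$ be a radial cut-off
function that equals one inside the annulus $O_1$, such that $\nabla\eta$ has
compact support in $O_1$ and $|\nabla\eta|\le C/A$. Then
$\int\nabla\eta\cdot\nabla z=\int\nabla\eta\cdot(\alpha\nabla u-\nabla u_0)=0$.
By Bogovskii's theorem \cite[Section~III.3]{Gal}, every $g\in C_c^\infty(O_1)$
with mean zero is the divergence of a field $H\in C_c^\infty(O_1)$ with
$\|\nabla H\|_{L^{2d}}\le C\|g\|_{L^{2d}}$. By scaling, $C$ does not depend on
$A$. For $g=\nabla\eta\cdot\nabla z$ we obtain $|H|\le C\sup_{O_1}|\nabla z|$.
Extend $\alpha$ by one to $P$ and define
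\begin{align*}
  v=u_0+\eta z,\qquad F=\nabla u_0+\eta(\alpha\nabla u-\nabla u_0)-H .
\end{align*}
Then $\dv F=\Delta u_0$ in $P$, and $F=\alpha\nabla v$ outside $O_1$. Choose $a$
large and then $\gamma$ small. By \eqref{eq:collar} and
$|\nabla u_0|\ge1/(2A)$, Lemma~\ref{lem:ci} applies to $(v,F)$ in $O_1$. It
yields a modification $(\alpha_1,u_1)$ that agrees with $(\alpha,u)$ on $D_a$.

\emph{The gradient between lid and wall.}
We claim that $|\nabla u|\ge1/(2\tau)$ in
\begin{align*}
  O_2=\{x\in G\mid\tfrac12<x_1<\tfrac12+\tau,\ \rho+M\tau<|x'|<\rho+2M\tau\}.
\end{align*}
Let $y\in O_2$. The cylinder $\{\frac12<x_1<\frac12+\tau,\ |x'-y'|<M\tau\}$
meets no conductor. Its bottom lies in $Z$ and its top lies in $\Gamma$. Let
$\ell_0=(\frac12+\tau-x_1)/\tau$. By Lemma~\ref{lem:potential} and
$\theta M^2=1$, the inequality
\begin{align*}
  |w-\ell_0|\le6\theta+\theta|x'-y'|^2/\tau^2+(d-1)\theta\,\ell_0(1-\ell_0)
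\end{align*}
holds on the boundary of the cylinder. Its right hand side is harmonic, so it
also holds inside. Hence $|u-\ell_0|\le(d+8)\theta$ in the part of the cylinder
where $|x'-y'|\le\tau$. For small $\theta$ it follows that
$\frac16<\ell_0(y)<\frac56$, so $B(y,\tau/6)$ lies in this part. The interior
gradient estimate gives $|\nabla(u-\ell_0)(y)|\le C(d)(\theta/\tau+\tau)$. This
proves the claim if $\theta$ is small in terms of $d$.

\emph{The second modification.}
Let $\chi_0$ increase smoothly from $0$ to $1$ on $(\rho+M\tau,\rho+2M\tau)$,
with $\chi_0'\le2/(M\tau)\le1/(2\tau)$. Put $\chi=0$ outside $D_\tau$. In
$D_\tau$ put $\chi=1$ for $x_1\le\frac12$ and $\chi=\chi_0(|x'|)$ for
$x_1>\frac12$. The discontinuities of $\chi$ lie in $Z\cup\Gamma$, so $\chi$ is
smooth on $G$. Fix $\phi\in C_c^\infty((\frac15,\frac45))$ with
$|\phi|+|\phi'|\le\frac1{20}$ and $\phi>0$ on $[\frac14,\frac34]$. Then
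$\psi=\chi\phi(u)$ is a $C^1$ function supported in $G\cap\overline{D_\tau}$.

Outside $O_2$ we have $\nabla(u_1+\psi)=(1+\chi\phi'(u))\nabla u_1$. There we set
$u_2=u_1+\psi$ and $\alpha_2=\alpha_1/(1+\chi\phi'(u))$, which preserves the
flux. In $O_2$ the claim gives $|\nabla\psi|\le\frac1{20}|\nabla u|$. There we
define $(\alpha_2,u_2)$ by applying Lemma~\ref{lem:ci} to the function $u+\psi$
and the field $\nabla u$. The result is a modification of $u_0$. The
coefficient has only been changed in $G\cap\overline{D_\tau}$, from $1$ to a
value in $[\frac12,2]$. Together with Lemma~\ref{lem:Lp}, this gives all
assertions on the coefficients.

Outside $\overline{D_\tau}$ we have $u_2=u_1$, and in $D$ we have
$u_2-u_1=\phi(u)$. Thus $u_1=u_2$ on $X$. Finally, $g=\min\{1,(3w-1)_+\}$ equals
one on $[0,\frac14]^d$ and vanishes on the face of $D_\tau$ opposite to the
hole. Integrating from this face gives
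\begin{align*}
  4^{-d}\le\int_{D_\tau}g\le2\int_{D_\tau}|\partial_1g|
  \le6\,\bigl|D_\tau\cap\{\tfrac13<w<\tfrac23\}\bigr|^{1/2}
    \|\nabla w\|_{L^2(D_\tau)} .
\end{align*}
By Lemma~\ref{lem:potential}(i) and $|D_\tau\setminus D|\le C\tau$, the set
$D\cap\{\frac13<w<\frac23\}$ has measure at least $c$. On this set
$\phi(u)\ge c$, which completes the proof of \eqref{eq:pair}.
\end{proof}

\begin{remark}\label{rem:empty}
If $X=\emptyset$, then \eqref{eq:pair} can be achieved with $\alpha_i\le2$ for
every $d\ge2$, provided that \eqref{eq:flat} holds with $\gamma=\frac12$. Take
$(\alpha_1,u_1)=(1,u_0)$. Let $\psi$ be a smooth bump of height $c|\xi|L$ in the
concentric cube of side $L/2$, with $|\nabla\psi|\le|\xi|/40$. Then
$(\alpha_2,u_2)$ is obtained by applying Lemma~\ref{lem:ci} to $u_0+\psi$ and
$\nabla u_0$ in this cube, with $\|\varphi\|_{L^\infty}$ small.
\end{remark}

\section{Lower bounds for arbitrary methods}\label{sec:lower}

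\subsection{Bounded coefficients}

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $f\in L^\infty(\Omega)\setminus\{0\}$. There is $c=c(d,f)>0$
with the following property. For all $\kappa\ge4$, $m\ge1$, and
$X\subset\Omega$ with at most $m$ points there are
$\alpha_1,\alpha_2\in\cA_\infty(\kappa)$ with $\frac12\le\alpha_2/\alpha_1\le2$,
$u_{\alpha_1,f}=u_{\alpha_2,f}$ on $X$, and
\begin{align*}
  \|u_{\alpha_1,f}-u_{\alpha_2,f}\|_{L^2(\Omega)}
  \ge c\min\{1,\omega(\kappa)m^{-1/d}\}.
\end{align*}
\end{theorem}

\begin{proof}
Take the constants of Proposition~\ref{prop:cell} for $\eps=1$, or
$\gamma=\frac12$ if $d=2$. The function $u_0=u_{1,f}\in C^1(\Omega)$ is not
constant. Hence \eqref{eq:flat} holds with some $\xi\ne0$ on a small cube
$P_*\subset\Omega$ that depends only on $d$ and $f$. Divide $P_*$ into $n^d$
equal open cubes. They all satisfy \eqref{eq:flat}.

If $d\ge3$ and $\kappa\ge2\kappa_0$, choose
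$n=\lceil(2m)^{1/d}/\omega(\kappa/2)\rceil$. At least half of the cubes contain
at most $\omega(\kappa/2)^d$ points of $X$. In these we apply
Proposition~\ref{prop:cell} with $\kappa/2$ in place of $\kappa$. In the
remaining cases $\omega(\kappa)\le C$, and we choose
$n=\lceil(2m)^{1/d}\rceil$. Then at least half of the cubes contain no point of
$X$, and in these we apply Remark~\ref{rem:empty}.

Extending by $(1,u_0)$, we obtain two solutions of \eqref{eq:pde} with
coefficients in $[\frac12,\frac\kappa2]$. They agree on $X$, and their distance
in $L^2(\Omega)$ is at least $c/n\ge c\min\{1,\omega(\kappa)m^{-1/d}\}$. It
remains to double the coefficients, which halves the solutions.
\end{proof}

\subsection{Integrable coefficients}

For the $L^p$ classes we concentrate the construction near an edge at which the
gradient of the background solution is singular.

\begin{theorem}\label{thm:lowerLp}
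Let $d\ge4$, $\frac{d-1}2<p<\infty$, and $\sigma>\beta$. There is
$c=c(d,p,\sigma)>0$ with the following property. For all $m\ge1$ and
$X\subset\Omega$ with at most $m$ points there are $f$ with $|f|\le1$ and
$\alpha_1,\alpha_2\in\cA_p(4)$ with $\frac12\le\alpha_2/\alpha_1\le2$,
$u_{\alpha_1,f}=u_{\alpha_2,f}$ on $X$, and
\begin{align*}
  \|u_{\alpha_1,f}-u_{\alpha_2,f}\|_{L^2(\Omega)}\ge cm^{-\sigma/d}.
\end{align*}
\end{theorem}

\begin{proof}
We may assume that $m$ is large. Fix $\beta'$ with
$\beta<\beta'<\min\{\sigma,1\}$. Put $L=m^{-\beta'/d}$ and define $\kappa$ by
$\omega(\kappa)^d=mL^d$, so that $\kappa\to\infty$ as $m\to\infty$. Then
\begin{align}\label{eq:budget}
  L^2\kappa^{p-(d-1)/2+\eps p}=m^{t/d},\qquad
  t=-2\beta'+\frac{2(1-\beta')(2p-d+1+2\eps p)}{d-3}.
\end{align}
For $\eps=0$ the number $t$ vanishes at $\beta'=\beta$ and is strictly
decreasing in $\beta'$. We can therefore fix $\eps\in(0,1)$ such that $t<0$ and
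$(1+\eps)\beta'\le\sigma$.

As background we use the checkerboard solution of~\cite{PS}. Let
$(\varrho,\vartheta)$ be polar coordinates for $(x_1,x_2)$, and let
$x''=(x_3,\dots,x_d)$. Define
\begin{align*}
  \alpha_0&=\cot^2(\eps\pi/4),&
  \Theta&=\cos(\eps\vartheta)/\cos(\eps\pi/4)&
  &\text{for }|\vartheta|\le\pi/4,\\
  \alpha_0&=1,&
  \Theta&=\sin(\eps(\pi/2-\vartheta))/\sin(\eps\pi/4)&
  &\text{for }\pi/4<\vartheta<3\pi/4,
\end{align*}
and extend by $\alpha_0(\vartheta+\pi)=\alpha_0(\vartheta)$ and
$\Theta(\vartheta+\pi)=-\Theta(\vartheta)$. Both $\Theta$ and $\alpha_0\Theta'$
are continuous. Hence $v=\varrho^\eps\Theta\in H^1_{\mathrm{loc}}(\R^d)$ solves
$\dv(\alpha_0\nabla v)=0$.

Let $\chi(x)=\eta(\varrho)\eta(|x''|)$, where $\eta$ is smooth, equals one on
$[0,r_0]$, and vanishes on $[2r_0,\infty)$. Put $u_0=c_0\chi v$. The field
$\nabla\chi$ is tangential to the interfaces of $\alpha_0$, and
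$\nabla\chi\cdot\nabla v=0$ for $\varrho<r_0$. Therefore
\begin{align*}
  f=-\dv(\alpha_0\nabla u_0)=-c_0\alpha_0(2\nabla\chi\cdot\nabla v+v\Delta\chi)
\end{align*}
is bounded. Replace $\alpha_0$ by $1$ outside $B(0,3r_0)$, where $u_0=0$. Fix
$r_0<\frac1{12}$ so small that $\int_{B(0,3r_0)}\alpha_0^p\le\frac12$, and then
$c_0>0$ so small that $|f|\le1$.

Choose $n$ disjoint cubes of side $c_1L$ with centers $(0,L,x'')$,
$|x''|<r_0/2$, where $cL^{2-d}\le n\le CL^{2-d}$. On these cubes $\alpha_0=1$,
$\Delta u_0=0$, and $|\nabla^2u_0|\le CL^{\eps-2}$. At their centers
$|\nabla u_0|\ge cL^{\eps-1}$. So \eqref{eq:flat} holds with
$|\xi|\ge cL^{\eps-1}$ if the constant $c_1\le\frac14$ is small enough.

Translate the whole configuration by a vector that is uniformly distributed in
$(\frac14,\frac34)^d$. The expected number of points of $X$ in each cube is at
most $(2c_1)^dmL^d$. For some translation, at least half of the cubes therefore
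contain at most $mL^d=\omega(\kappa)^d$ points. In these cubes we apply
Proposition~\ref{prop:cell}. We obtain two solutions $u_1,u_2$ of
\eqref{eq:pde} that agree on $X$ and satisfy
\begin{align*}
  \|u_1-u_2\|_{L^2(\Omega)}^2\ge cnL^{d+2\eps}\ge cL^{2+2\eps}\ge cm^{-2\sigma/d}.
\end{align*}
By \eqref{eq:budget}, their coefficients satisfy
$\int_\Omega\alpha_i^p\le\frac32+Cm^{t/d}\le2$ for large $m$. Doubling the
coefficients gives the assertion.
\end{proof}

\subsection{The optimal error}

A method that receives the same input for two solutions makes an error of at
least half their distance for one of them. Combining
Theorems~\ref{thm:upper}, \ref{thm:lower}, and~\ref{thm:lowerLp} gives the
following result.

\begin{corollary}\label{cor:main}
Let $\kappa\ge4$ and $m\ge1$, and let $\omega$ and $\beta$ be given by
\eqref{eq:omega}.
\begin{itemize}
\item[(a)] For $d\ge2$, with constants depending only on $d$,
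\begin{align*}
  c\min\{1,\omega(\kappa)m^{-1/d}\}\le\Em(\cA_\infty(\kappa))
  \le C\min\{1,\omega(\kappa)m^{-1/d}\}.
\end{align*}
\item[(b)] For $d\ge4$, $\frac{d-1}2<p<\infty$, and every $\sigma>\beta$,
\begin{align*}
  c(d,p,\sigma)\,m^{-\sigma/d}\le\Em(\cA_p(\kappa))
  \le C(d,p,\kappa)\,m^{-\beta/d}.
\end{align*}
\item[(c)] For $d\ge4$, $1\le p\le\frac{d-1}2$, and every $\sigma>0$, we have
  $\Em(\cA_p(\kappa))\ge c(d,\sigma)\,m^{-\sigma/d}$.
\end{itemize}
\end{corollary}

\begin{proof}
For the upper bounds use \eqref{eq:method} with $n=\lfloor m^{1/d}\rfloor$. The
lower bounds in (a) and (b) follow from Theorem~\ref{thm:lower} with $f=1$ and
from Theorem~\ref{thm:lowerLp}. For (c), note that $\cA_p(\kappa)$ grows as $p$
decreases, and that $\beta\to0$ as $p$ decreases to $\frac{d-1}2$.
\end{proof}

For $d\ge4$ and small $\epsilon$, the number of point values needed to
guarantee the accuracy $\epsilon$ on $\cA_\infty(\kappa)$ is thus of order
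$\kappa^{d(d-3)/4}\epsilon^{-d}$. By Lemma~\ref{lem:method},
$C\epsilon^{-d}$ local averages suffice.

\begin{remark}
In Theorems~\ref{thm:lower} and~\ref{thm:lowerLp} both coefficients lie within a
factor two of $\tilde\alpha=\alpha_1$. The lower bounds therefore remain valid
if, after the points have been fixed, the learner is given an auxiliary PDE
with the exact right hand side and a coefficient of this accuracy. Since
$\Phi$ is arbitrary, they also cover every choice of averaging sets,
regularization parameter, and ansatz set, including neural networks.
\end{remark}

\begin{remark}
The lower bounds concern the worst case for points fixed in advance. We make no
claim for points chosen adaptively from earlier values. Nor do they bound the
expected error for a fixed $u$ and random points. If $y_i$ is uniformly
distributed in $B_i$, the expectation of $\Edata^2$ equals
$\sum_i\|u-\fint_{B_i}u\|^2_{L^2(B_i)}\le Cm^{-2/d}$ for every $\alpha\ge1$.
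\end{remark}

\begin{thebibliography}{99}

\bibitem{AAKT}
S.~Armstrong, B.~Avelin, T.~Kuusi, and A.~Turpeinen.
Coarse ellipticity and De Giorgi--Nash--Moser theory in the optimal range.
arXiv:2610.11879, 2026.

\bibitem{AFS}
K.~Astala, D.~Faraco, and L.~Sz\'ekelyhidi, Jr.
Convex integration and the $L^p$ theory of elliptic equations.
\emph{Ann. Sc. Norm. Super. Pisa Cl. Sci. (5)}, 7:1--50, 2008.

\bibitem{BS21}
P.~Bella and M.~Sch\"affner.
Local boundedness and Harnack inequality for solutions of linear nonuniformly
elliptic equations.
\emph{Comm. Pure Appl. Math.}, 74:453--477, 2021.

\bibitem{BS22}
P.~Bella and M.~Sch\"affner.
Lipschitz bounds for integral functionals with $(p,q)$-growth conditions.
arXiv:2202.12999, 2022.

\bibitem{BB}
M.~Bellieud and G.~Bouchitt\'e.
Homogenization of elliptic problems in a fiber reinforced structure. Non local
effects.
\emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4)}, 26:407--436, 1998.

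\bibitem{BCM}
M.~Bernot, V.~Caselles, and J.-M.~Morel.
\emph{Optimal Transportation Networks}.
Lecture Notes in Mathematics 1955, Springer, 2009.

\bibitem{CH}
Y.~Chen and T.~Y.~Hou.
Function approximation via the subsampled Poincar\'e inequality.
arXiv:1912.08173, 2019.

\bibitem{CDDS}
A.~Cohen, W.~Dahmen, M.~Dolbeault, and A.~Somacal.
Reduced order modeling for elliptic problems with high contrast diffusion
coefficients.
arXiv:2304.10971, 2023.

\bibitem{FSS}
B.~Franchi, R.~Serapioni, and F.~Serra Cassano.
Irregular solutions of linear degenerate elliptic equations.
\emph{Potential Anal.}, 9:201--216, 1998.

\bibitem{Gal}
G.~P.~Galdi.
\emph{An Introduction to the Mathematical Theory of the Navier--Stokes
Equations}.
Springer, second edition, 2011.

\bibitem{GT}
D.~Gilbarg and N.~S.~Trudinger.
\emph{Elliptic Partial Differential Equations of Second Order}.
Springer, 2001.

\bibitem{GA}
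C.~Gr\"aser and P.~A.~Alathur Srinivasan.
Error bounds for PDE-regularized learning.
arXiv:2003.06524, 2020.

\bibitem{Gue}
A.~Guerra.
On the sharp H\"older exponent in the De Giorgi--Nash--Moser theory.
arXiv:2606.28244, 2026.

\bibitem{Kol}
Yu.~Kolomoitsev.
Sampling recovery for intersections of Lipschitz classes in the low-smoothness
regime.
arXiv:2611.17531, 2026.

\bibitem{OZB}
H.~Owhadi, L.~Zhang, and L.~Berlyand.
Polyharmonic homogenization, rough polyharmonic splines and sparse
super-localization.
\emph{ESAIM Math. Model. Numer. Anal.}, 48:517--552, 2014.

\bibitem{PS}
L.~C.~Piccinini and S.~Spagnolo.
On the H\"older continuity of solutions of second order elliptic equations in
two variables.
\emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci. (3)}, 26:391--402, 1972.

\bibitem{Sta}
G.~Stampacchia.
Le probl\`eme de Dirichlet pour les \'equations elliptiques du second ordre \`a
coefficients discontinus.
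\emph{Ann. Inst. Fourier}, 15:189--257, 1965.

\end{thebibliography}

\end{document}
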